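# THE CRITICAL NOISE EXPONENT FOR CLASSIFYING ELASTICALLY DEFORMED WHITE TEMPLATES IN DIMENSION $d\ge2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elastic deformations limit the noise that any classifier can tolerate. We consider two known Gaussian white templates in dimension $d\ge2$. One of them is deformed, sampled at $N^d$ points and observed in Gaussian white noise. The unknown deformation does not depend on the templates, and its gradient is bounded by a fixed $a\in(0,1)$. We prove that the critical signal-to-noise ratio per sample is $(\log N)^{-d/2}$, up to powers of $\log\log N$. Below this level, all classifiers fail. Above it, a cascade of convolutions and quadratic interferences succeeds, without learning.

## 1. INTRODUCTION

Invariance to elastic deformations is paid for in discriminability. Mallat [1] proposed to reconcile the two by iterating interferences, and showed numerically that this separates noisy deformable templates [2]. Later work studies the stability [3, 4] and the separation capacity [5] of such networks. A more basic question lies behind the experiment: at what noise level do the classes become indistinguishable, whatever the representation?

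If a white template with $N^d$ samples is only translated, a matched filter recognizes it once the signal-to-noise ratio is large compared with $N^{-d}\log N$ (see [6] for sharp results on rigid matching). We show that for $d\ge2$, elastic deformations chosen independently of the templates raise the threshold to $(\log N)^{-d/2+o(1)}$. For images this is about $1/\log N$. Almost all the gain from averaging over pixels is lost, however small the fixed bound on the deformation gradient. What remains is recovered by recursive interferences.

The closest earlier results concern a one-dimensional object, a directed path of mean $\mu$ hidden in a planar Gaussian field. Arias-Castro, Candès, Helgason and Zeitouni [7] placed the critical $\mu^2$ between $(\log N)^{-2-o(1)}$ and $(\log N)^{-1}$, with a second moment bound and the unpredictable paths of [9, 10]. Chatterjee and Zeitouni [8] reached the same upper bound for an unknown starting point by iterating quadratic forms. We borrow both strategies. We know of no earlier threshold for elastic deformations in dimension $d\ge2$.

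The exponent has a simple explanation. A bounded gradient divides its variance among $n\approx\log N$ octaves. At some scale the deformation is therefore affine to relative precision $n^{-1/2}$, and $n^{d/2}$ cells can be averaged coherently. The converse is the difficult part. It needs a gradient that fluctuates this much at every place and scale, yet is bounded everywhere. With independent octaves it would reach $\sqrt n$ at the worst point. We instead adapt the shape of each fluctuation to the singular values of the gradient accumulated so far.

Section 2 states the threshold and reduces its lower bound to counting coincidences of deformations. Section 3 constructs deformations with few coincidences. Section 4 gives the interference classifier.

## 2. DEFORMABLE TEMPLATES IN NOISE

We use a sampled version of the model tested in [1], with random templates. Throughout, $d\ge2$ and $0<a<1$ are fixed and $N$ is sufficiently large. Positive constants $c,C$ depend only on $d$ and $a$. The Euclidean norm of a vector or matrix is written $|\cdot|$, and $n$ is the least integer with $2^n>\sqrt d\,N$.

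### 2.1 Noise Threshold

The templates $f_1,f_2$ are independent standard Gaussian white noises on $\mathbf Z^d$. A deformation is a $C^1$ map $\tau:[0,N]^d\to\mathbf R^d$ with $|\nabla\tau|\le a$ and $|\tau|\le N$. On $\Omega=\{1,\dots,N\}^d$ we observe

$$Y(x)=\mu\,f_i(\phi(x))+W(x),\qquad \phi(x)=\lfloor x-\tau(x)\rfloor ,$$

where $W$ is an independent standard Gaussian white noise. Let $\mathbb P_{i,\tau}$ be the law of $(f_1,f_2,Y)$. A classifier $\hat\imath$ is a function of $(f_1,f_2,Y)$, which may use $\mu$ and $a$. Its risk is

$$\mathcal R=\sup_\tau\mathbb P_{1,\tau}(\hat\imath\ne1)+\sup_\tau\mathbb P_{2,\tau}(\hat\imath\neq2).$$

Guessing has risk $1$.

**Theorem 1.** *In this model:*

*(i) If $\mu^2\le c\,(\log N)^{-d/2}(\log\log N)^{-2d-2}$, every classifier has $\mathcal R\ge1-C\mu$. This remains true when $\tau$ is drawn from a suitable known law, common to both classes.*

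*(ii) If $\mu^2\ge C\,(\log N)^{-d/2}(\log\log N)^{d/2}$, the interference classifier of Section 4 has $\mathcal R\le1/N$. It has $O(\log\log N)$ layers and needs $N^{2d}(\log N)^{O(1)}$ operations.*

The exponent is thus determined, but the power of $\log\log N$ is not. The theorem does not cover $d=1$, or deformations chosen after seeing the templates. Nor does it cover coloured templates, whose local spectrum carries information on the deformation [11].

### 2.2 Coincidences of Two Deformations

Part (i) rests on a geometric result, proved in Section 3.

**Theorem 2.** *For $d\ge2$ there is a random smooth map $\xi:[0,N]^d\to\mathbf R^d$ with the following properties. With probability at least $1/2$,*

$$\|\nabla\xi\|_\infty\le C\log^2n,\qquad\|\xi\|_\infty\le CN\log n. \tag{1}$$

*For every $g:\Omega\to\mathbf R^d$ and $w\ge1$, the set $Z=\{x\in\Omega:|\xi(x)-g(x)|\le w\}$ satisfies*

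$$\mathbb E\binom{|Z|}{k}\le\big(Cw^dn^{d/2}\log^2n\big)^{k-1}\,\mathbb E|Z|\qquad(k\ge1). \tag{2}$$

When $d\ge2$, two deformations can map a set onto the same image without agreeing on it. The next lemma controls this ambiguity, by Radhakrishnan's random order method [12].

**Lemma 1.** *Let $S\subset\Omega$ and $S'\subset\mathbf Z^d$. At most $C^{|S|}$ bijections $S\to S'$ are restrictions of maps $\phi$ with $|\nabla\tau|\le1/5$.*

*Proof.* Fix an order on $S$. For $x\in S$, let $y$ be the nearest earlier point and $r=|x-y|$, with $r=\infty$ if $x$ is first. Let $k(x)$ be the number of points of $S$ at distance less than $r$ from $x$.

If two of the bijections $\pi,\pi'$ agree at $y$, then $|\pi'(x)-\pi(x)|\le2r/5+2\sqrt d$. Hence $x'=\pi^{-1}\pi'(x)$ satisfies $|x'-x|\le r/2+4\sqrt d$, so $|x'-x|<r$ or $|x'-x|\le8\sqrt d$. Once the earlier values are fixed, at most $Ck(x)$ values remain possible at $x$. The logarithm of the number of bijections is thus at most $\sum_x\log(Ck(x))$.

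Now choose the order uniformly at random. If $k(x)\ge k$, then $x$ precedes its $k-1$ nearest neighbours, which has probability $1/k$. Therefore $\mathbb E\log k(x)\le\sum_{k\ge2}k^{-1}\log\frac k{k-1}\le1$. ∎

*Proof of Theorem 1(i).* Condition $\xi$ on (1) and set

$$\tau(x)=-\epsilon x+\epsilon'\xi(x)+\theta .$$

Here $\epsilon=a/(10d)$, the factor $\epsilon'=c/\log^2n$ ensures $|\epsilon'\nabla\xi|\le\epsilon/\sqrt d$, and $\theta$ is independent and uniform in the ball of radius $N/2$. Then $|\nabla\tau|\le a/5$ and $|\tau|\le N$.

The map $\phi$ is injective on $\Omega$. Indeed, in a coordinate where $x\ne y$ differ most, $x-\tau(x)$ and $y-\tau(y)$ differ by at least $1$.

Let $\mathbb P_i$ be the average of $\mathbb P_{i,\tau}$ over this law. Let $\mathbb P_0$ make $f_1$, $f_2$ and $\tilde Y=Y/\sqrt{1+\mu^2}$ independent standard white noises. We expand in orthonormal Hermite polynomials, as is done for correlated databases [13]. With $r^2=\mu^2/(1+\mu^2)$, Mehler's formula gives

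$$\Lambda=\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_\tau\sum_{\alpha\in\mathbf N^\Omega}r^{|\alpha|}H_\alpha(\tilde Y)\,H_{\phi_*\alpha}(f_1),$$

where $|\alpha|=\sum_x\alpha(x)$ and $\phi_*\alpha$ is the multi-index transported by $\phi$. Hence

$$\mathbb E_0(\Lambda-1)^2=\sum_{\alpha\ne0}r^{2|\alpha|}\sum_{\alpha'}\mathbb P(\phi_*\alpha=\alpha')^2 .$$

Let $S$ be the support of $\alpha$. By Lemma 1, each event $\{\phi_*\alpha=\alpha'\}$ is a disjoint union of at most $C^{|S|}$ events $\{\phi|_S=\pi\}$. By Cauchy–Schwarz, the inner sum is at most $C^{|S|}\,\mathbb P(\phi=\phi'\text{ on }S)$, where $\phi'$ is an independent copy of $\phi$. The sum of $r^{2|\alpha|}$ over all $\alpha$ with support $S$ is $\mu^{2|S|}$.

If $\phi(x)=\phi'(x)$, then $x\in Z$ for $g=\xi'+(\theta'-\theta)/\epsilon'$ and $w=\sqrt d/\epsilon'$. We remove the conditioning on $\xi$, at the cost of a factor $2$, and apply (2) given $\xi',\theta,\theta'$. Averaging over $\theta$ gives $\mathbb E|Z|\le C$. Thus

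$$\mathbb E_0(\Lambda-1)^2\le\sum_{k\ge1}(C\mu^2)^kG^{k-1},\qquad G=n^{d/2}(\log n)^{2d+2}. \tag{3}$$

If $\mu^2G\le c$, this is at most $C\mu^2$. The same holds for class 2. The total variation distance between $\mathbb P_1$ and $\mathbb P_2$ is then at most $C\mu$, which proves (i). ∎

Truncating the expansion, as in the low-degree method [14], shows why interferences have to be iterated. Let $U(f_1,Y)$ be square integrable under $\mathbb P_2$ and polynomial of degree at most $m$ in $Y$. It has the same law under $\mathbb P_2$ and $\mathbb P_0$, and it is orthogonal to the terms of $\Lambda$ with $|\alpha|>m$. Only the terms $k\le m$ of (3) contribute, so

$$(\mathbb E_1U-\mathbb E_2U)^2\le C^m\mu^2(1+\mu^2G)^{m-1}\,\mathrm{Var}_2\,U .$$

For fixed $m$, separating the means by one standard deviation requires $\mu^2\ge(\log N)^{-\frac d2(1-\frac1m)-o(1)}$. In this sense, no polynomial statistic of bounded order reaches the exponent $d/2$.

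## 3. UNPREDICTABLE ELASTIC DEFORMATIONS

This section proves Theorem 2. As in convex integration [15, 16], we add finer and finer oscillations that are nearly tangent to a constraint. Here the constraint is a level set of a matrix hyperbolic cosine, a potential familiar from matrix concentration and balancing [17, 18].

### 3.1 Anisotropic Increments

Let $A=U\,\mathrm{diag}(s_1,\dots,s_d)V^T$ be a singular value decomposition, with $s_1\ge\dots\ge s_d\ge0$. Define

$$\Phi(A)=n+\sum_m\cosh s_m=n+\tfrac12\mathrm{tr}\,e^{\hat A},\qquad\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

This function is convex, and $\Phi(A+E)\le e^{|E|}\Phi(A)$.

Given a step $\delta\in[n^{-1/2},1]$, we attach to $A$ an aspect ratio $\lambda$ and weights $\kappa_m$, with $\kappa_1=1$.

- If $\sinh s_2>\delta^2\sinh s_1$, put $\lambda^2=\sinh s_1/\sinh s_2$ and $\kappa_m=\sinh s_m/\sinh s_2$ for $m\ge2$.
- Otherwise, put $\lambda=1/\delta$ and $\kappa_m=1$ for all $m$.

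In both cases $1\le\lambda\le1/\delta$, $\ \lambda^2\sinh s_2\le\sinh s_1$, $\ \kappa_2=1$ and $0\le\kappa_m\le1$. With $D=\mathrm{diag}(\lambda^{-1},1,\dots,1)$, set

$$P=\delta\lambda^{1-1/d}\,UD,\qquad Q=\lambda^{1/d}\,DV^T,\qquad\mathcal H=\Big\{b\in\mathbf R^{d\times d}:\sum_m\kappa_mb_{mm}=0\Big\}.$$

Then

$$|\det Q|=1,\quad|\det P|=\delta^d\lambda^{d-2}\ge\delta^d,\quad|Px|\le|x|,\quad\delta|x|\le|Qx|\le|x|/\delta. \tag{4}$$

Comparing volumes, we deduce that

$$\text{for }r\ge1/\delta,\text{ a translate of }\{|Qx|\le r\}\text{ contains at most }Cr^d\text{ lattice points}. \tag{5}$$

**Lemma 2.** *If $b\in\mathcal H$ and $|b|\le C_0$, then $\Phi(A+PbQ)\le(1+C\delta^2)\Phi(A)$, where $C$ also depends on $C_0$.*

*Proof.* In the singular bases of $A$, the increment is $B=\delta\lambda DbD$. Its entries satisfy $|B_{11}|\le C\delta/\lambda$ and, for $m,l\geq2$,

$$|B_{1m}|+|B_{m1}|\le C\delta,\qquad |B_{ml}|\le C\delta\lambda\le C .$$

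We use the Golden–Thompson inequality $\mathrm{tr}\,e^{X+X'}\le\mathrm{tr}(e^Xe^{X'})$ for symmetric matrices, together with $e^{\hat B}\preceq \mathrm{Id}+\hat B+C\hat B^2$. They give

$$\Phi(A+PbQ)\le\Phi(A)+\sum_mB_{mm}\sinh s_m+C\sum_{m,l}B_{ml}^2(\cosh s_m+\cosh s_l).$$

In the first case of the definition, the linear term equals $\delta\lambda\sinh s_2\sum_m\kappa_mb_{mm}=0$. In the second, it is at most $C(\delta^2\sinh s_1+\sinh s_2)\le C\delta^2\sinh s_1$.

The quadratic term is at most $C\delta^2(\cosh s_1+\lambda^2\cosh s_2)$. Finally, $\lambda^2\cosh s_2\le\lambda^2(1+\sinh s_2)\le n+\sinh s_1$. ∎

Fix a smooth function $\chi$ equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$.

**Lemma 3.** *(a) Let $v\in\mathbf R^d$ and $b\in\mathcal H$ have norms at most $1$. There is a smooth map $\zeta_{v,b}$, supported in $[-2,2]^d$ and of $C^2$ norm at most $C$, which equals $v+by$ on $[-1,1]^d$ and has $\nabla\zeta_{v,b}\in\mathcal H$ everywhere.*

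*(b) If $b$ is uniform in the unit ball of $\mathcal H$ and $y\neq0$, then $by$ has density at most $C|y|^{-d}$.*

*Proof.* (a) Write $h(y)=v+by$. For $m\ge2$, let

$$q_m(y)=\int_0^{y_1}h_m(t,y_2,\dots,y_d)\,dt-\mathbf 1_{m=2}\int_0^{y_2}h_1(0,t,y_3,\dots,y_d)\,dt .$$

Put $\zeta_m=\partial_1(\chi q_m)$ for $m\ge2$, and $\zeta_1=-\sum_{m\ge2}\kappa_m\partial_m(\chi q_m)$. Then $\sum_m\kappa_m\partial_m\zeta_m=0$. On $[-1,1]^d$ we get $\zeta=h$, because $\kappa_2=1$ and $b\in\mathcal H$.

(b) The normal $\mathrm{diag}(\kappa)$ to $\mathcal H$ has operator norm $1$ and Euclidean norm at least $\sqrt2$. For a unit vector $e$, the projection of $ey^T$ on $\mathcal H$ therefore has norm at least $|y|/\sqrt2$. So the map $b\mapsto by$ from $\mathcal H$ to $\mathbf R^d$ has $d$ singular values at least $|y|/\sqrt2$. ∎

### 3.2 Multiscale Construction

Let $L=\lceil10\log_2n\rceil$. A *field of period $T$*, with $L\le T\le n$, has step $\delta=\sqrt{T/n}$. Its *levels* are the integers $j\in[0,n]$ in one residue class modulo $T$. It is built from zero, by decreasing $j$.

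At level $j$, partition $\mathbf R^d$ into cubes of side $n2^j$. For each cube, round the current gradient at its centre to a matrix $A\in n^{-1}\mathbf Z^{d\times d}$, which determines $P,Q,\mathcal H$. For $\nu\in\mathbf Z^d$, use the coordinate $y=2^{-j}Qx-\nu$. The set $\{y\in[-\frac12,\frac12)^d\}$ is a *tile*, and $\{y\in[-3,3]^d\}$ is its *halo*. For each tile meeting the cube, add the *bump*

$$2^jP\,\zeta_{v,b}(2^{-j}Qx-\nu),$$

where $v$ and $b$ are uniform in the unit balls of $\mathbf R^d$ and $\mathcal H$. Independent variables $v,b$ are drawn in advance for every possible level, cube, $A$ and $\nu$. The coarser levels only decide which ones are used.

The *own bump* of $x$ at level $j$ is the one attached to the cube containing $x$ whose tile contains $x$. Halos have diameter at most $C\sqrt n\,2^j$, so a point lies in at most $K=21^d$ halos of each level. Level $j$ is bounded by $C2^j$, and its second derivatives by $Cn2^{-j}$.

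**Lemma 4.** *Every realization of a field has gradient at most $C\log n$. Changing the variables of one bump does not change the final field outside its halo. Adding $v'$ to its variable $v$ adds exactly $2^jPv'$ to the final field on its tile.*

*Proof.* Let $A$ be the gradient at $x$ before level $j$ is added. The coarser levels have second derivatives at most $Cn2^{-j-L}$. The rounded matrices $A_k$ of the bumps covering $x$ thus satisfy $|A_k-A|\le C/n$.

Level $j$ adds $\sum_{k\le K}P_kb_kQ_k$ to the gradient, with $b_k\in\mathcal H_k$ and $|b_k|\le C$. By convexity and Lemma 2 applied at each $A_k$,

$$\Phi\Big(A+\sum_kP_kb_kQ_k\Big)\le\max_k\Phi(A+KP_kb_kQ_k)\le e^{C/n}(1+C\delta^2)\Phi(A).$$

There are at most $2/\delta^2$ levels and $\Phi(0)=n+d$. The final potential is at most $Cn$, which bounds the gradient.

At a point $x$, the levels finer than $j$ depend on the other levels only through their gradient within distance $Cn(2^{j-T}+2^{j-2T}+\cdots)$ of $x$. In the coordinate $y$ of a bump of level $j$, this distance is less than $1/2$. If $x$ is outside the halo, the bump vanishes on that neighbourhood. If $x$ is in the tile, its gradient there is $PbQ$, which does not depend on $v$. ∎

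We define $\xi$ as the sum of the following independent maps.

- The $L$ fields of period $L$, one for each residue class.
- For each $T=4L,8L,16L,\ldots\le n$, two fields of period $T$, with residues $0$ and $T/2$.
- A small *mask* $\sum_{l,\nu}n^{-3}2^l\,\eta_{l,\nu}\,\chi(2^{-l}x-\nu)$.

In the mask, $-l_0\le l\le n$, where $l_0$ is the least integer with $2^{l_0}>4\sqrt d$. We keep the terms whose support meets $[0,N]^d$. The vectors $\eta_{l,\nu}\in\mathbf R^d$ are independent, with density proportional to $e^{-|\eta|}$.

With probability at least $1/2$, all these $O(N^d)$ vectors have norm at most $n^2$. The mask is then bounded by $CN$ and has gradient at most $C$. Since there are $O(\log n)$ fields, Lemma 4 gives (1).

### 3.3 Conditional Unpredictability

The next estimate is a form of local nondeterminism [19], summed over the position of a new point. It improves near isolated points, where the gradient is still uncertain.

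Let $0\le j<n$, and let $S\subset\Omega$ be nonempty with mutual distances at least $2^j$. For $z\in S$, let $t(z)$ be the largest integer $t\le n-j$ such that all other points of $S$ are at distance at least $2^{j+t}$ from $z$. Put

$$X=\{x\in\Omega:2^j\le\mathrm{dist}(x,S)<2^{j+1}\}.$$

**Lemma 5.** *With $G_0=w^dn^{d/2}\log n$, almost surely*

$$\sum_{x\in X}\mathbb P\big(x\in Z\,\big|\,\xi|_S\big)\le CG_0\sum_{z\in S}\frac1{1+t(z)} .$$

*Proof.* Assign each $x\in X$ to a nearest point of $S$. Call $z$ *crowded* if $t(z)<4L$, and *isolated* otherwise.

*Crowded points.* Let $M$ be their number, and let $X'$ be the part of $X$ assigned to them. Then $|X'|\le CM2^{jd}$. We use the fields of period $L$, which provide every level once, with $\delta^2=L/n$.

For $x\in X'$, let $i(x)$ be the largest $i\le j$ such that $2^i\ge1/\delta$ and the halo of the own bump of $x$ at level $i$ misses $S$. If there is none, call $x$ *blocked*. Halos of level at most $j-L$ have diameter less than $2^j$, so $i(x)\ge j-L$ whenever it is defined.

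Fix a possible bump of level $i$ whose tile contains $x$ and whose halo misses $S$. Condition on all variables except its $v$. This determines whether it is the bump selected for $x$. By Lemma 4, it also determines $\xi|_S$. If the bump is selected, then $\xi(x)=2^iPv+\text{const}$, so by (4) the probability that $x\in Z$ is at most $w^d(\delta2^i)^{-d}$. Summing over possible bumps gives

$$\sum_{x\in X'}\mathbb P\big(x\in Z\,\big|\,\xi|_S\big)\le\mathbb E\Big[\#\{x\text{ blocked}\}+\sum_{i=j-L}^{j}\frac{w^d\,\#\{x:i(x)=i\}}{(\delta2^i)^d}\ \Big|\ \xi|_S\Big]. \tag{6}$$

Suppose that $z'\in S$ shares a halo of level at most $j$ with some $x\in X'$. Then $z'$ is the point assigned to $x$, or lies within $C\sqrt n\,2^j$ of that point. In both cases $z'$ is crowded. By (5), for $1/\delta\le2^i\le2^j$, at most $CM2^{id}$ points of $X'$ have an own halo of level $i$ that meets $S$.

Applying this at level $i+1$, or using the bound on $|X'|$ when $i=j$, gives $\#\{x:i(x)=i\}\le CM2^{id}$. Applying it at the lowest admissible level, or using the bound on $|X'|$ when there is none, shows that at most $CM\delta^{-d}$ points are blocked.

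Thus (6) is at most $Cw^d\delta^{-d}LM\le CG_0M/L$, since $d\ge2$. This is the required contribution of the crowded points.

*Isolated points.* Fix $z$ with $t=t(z)\ge4L$. Choose the period $T\in\{4L,8L,\dots\}$ with $T\le t<2T$, and now put $\delta^2=T/n$. One of the two fields of this period has a level $i\in[j+T/4,\,j+3T/4)$. It satisfies

$$j+L\le i\le j+t-L,\qquad i-T\le j-L. \tag{7}$$

Condition on the coarser levels of this field. This fixes the own bump of $z$ at level $i$ and its matrices $P,Q$. Let $b$ be its matrix variable. By (7), its halo contains no other point of $S$, and every $x$ assigned to $z$ lies in the region where it is affine.

Fix such an $x$. Choose a mask variable $\eta$ of level $j+t-l_0$ whose cutoff equals $1$ at $z$ and $x$ and vanishes on $S\setminus\{z\}$. Choose a mask variable $\eta'$ of level $j-l_0$ whose cutoff equals $1$ at $x$ and vanishes on $S$. Condition on all variables except $b,\eta,\eta'$. Then $\xi$ is fixed on $S\setminus\{z\}$, and

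$$\xi(z)=\sigma\eta+E(b),\qquad\xi(x)-\xi(z)=PbQ(x-z)+\sigma'\eta'+E'(b),$$

where $\sigma=n^{-3}2^{j+t-l_0}$ and $\sigma'=n^{-3}2^{j-l_0}$.

As $b$ varies, $E(b)$ changes by at most $C2^i\le\sigma$. The term $E'(b)$ changes only through the finer levels of the same field, hence by at most $C2^{i-T}\le\sigma'$. Both inequalities follow from (7).

A shift of norm at most $1$ changes the density of a mask variable by a factor at most $e$. Conditioning further on $\xi(z)$ therefore multiplies the density of $b$ by at most $e$. Replacing $E'(b)$ by one of its values costs another factor $e$ in the conditional density of $\xi(x)$. That density is thus at most $e^2$ times the supremum of the density of $PbQ(x-z)$ for uniform $b$. Lemma 3(b) and (4) give

$$\mathbb P\big(x\in Z\,\big|\,\xi|_S,\,Q\big)\le\min\big(1,\ Cw^d\delta^{-d}|Q(x-z)|^{-d}\big).$$

The matrix $Q$ is the same for all $x$ assigned to $z$. By (5), the points with $|Q(x-z)|\le1/\delta$ contribute at most $C\delta^{-d}$, and each higher dyadic range of $|Q(x-z)|$ contributes at most $Cw^d\delta^{-d}$. By (4), only $O(\log n)$ ranges occur. The total is at most

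$$Cw^d(n/t)^{d/2}\log n\le CG_0/(1+t). \qquad ∎$$

### 3.4 Counting Coincidences

We now sum $\mathbb P(S\subset Z)$ over sets of size $k$, exposing their points from coarse to fine scales.

*Proof of (2).* The case $k=1$ is trivial, so let $k\geq2$. Given $S$, let $S_n$ consist of one of its points. For $j=n-1,\dots,0$, extend $S_{j+1}$ to a maximal subset $S_j\subset S$ with mutual distances at least $2^j$. Then $S_0=S$. The points of $S_j\setminus S_{j+1}$ form *generation* $j$. Let $k_j$ be their number, and put $k_n=1$.

There are $\prod_jk_j!$ ways to list $S$ by decreasing generation. In each list, a point of generation $j<n$ is at a distance in $[2^j,2^{j+1})$ from the set of its predecessors. We fix $(k_j)$ and sum over all lists with this property.

Consider the predecessors of a point of generation $j$, and suppose that $l$ of them have generation $j$. Compute $t(z)$ in this set of predecessors. We claim that for $0\le t\le n-j$,

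$$\#\{z:t(z)\le t\}\le C\Big(l+\sum_{j<i\le j+t}k_i\Big).$$

This is clear for $t=n-j$. For smaller $t$, the points of generation above $j+t$ are $2^{j+t+1}$-separated. If one of them has $t(z)\le t$, it lies within $2^{j+t+1}$ of a point of generation at most $j+t$. Each point of the latter kind serves at most $3^d$ of them, which proves the claim.

Summation by parts now gives

$$\sum_z\frac1{1+t(z)}\le C(F_j+l),\qquad F_j=\sum_{i>j}\frac{k_i}{1+i-j}.$$

Apply Lemma 5 to the last point of the list, then to the preceding one, and so on. The first point contributes $\mathbb E|Z|$. Hence

$$\mathbb E\binom{|Z|}k\le\mathbb E|Z|\,(CG_0)^{k-1}\sum_{k_0+\dots+k_{n-1}=k-1}\ \prod_{j<n}\binom{F_j+k_j-1}{k_j}. \tag{8}$$

For $0<y<1$, the weights $\binom{F+r-1}{r}y^r(1-y)^F$, $r\ge0$, form a negative binomial law. Since $F_j$ depends only on the $k_i$ with $i>j$, their product over $j$ is a probability law on sequences $(k_j)$. Moreover, $\sum_jF_j\le kH$ with $H=\log(n+1)$. Taking $y=1/(2H)$, the sum in (8) is at most

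$$y^{-(k-1)}(1-y)^{-kH}\le(2H)^{k-1}e^k .$$

This proves (2), and with it Theorem 2. ∎

## 4. FAST CLASSIFICATION WITH AN INTERFERENCE CASCADE

We prove Theorem 1(ii) with a filter cascade that iterates quadratic forms, in the spirit of [8]. Each layer multiplies a signal by a filtered copy of itself. Since $4uv=|u+v|^2-|u-v|^2$, a layer is a difference of two squared-modulus interferences. It is not the contracting modulus transform of [1], about which we make no claim.

### 4.1 Filter Cascade

Choose $p$ so that $m=2^p$ lies in $(\frac1{200}\log N,\frac1{100}\log N]$. Put $\varepsilon=(1-a)/4$ and $R=\lceil1+6/\varepsilon\rceil$. Let $J$ be the least integer with $2^J\ge n^3R^p$, and let $\gamma=\sqrt{J/n}$. Then $J$ is of order $\log n$.

We use one cascade for each integer $0\le i\le n/2-J$ and each $A\in n^{-1}\mathbf Z^{d\times d}$ with $|A|\le2$. Put

$$\ell_k=n^22^iR^k,\qquad\mathcal D_k=\{h\in\mathbf Z^d:|h-\ell_ke_1|\le\varepsilon\ell_k\}.$$

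For $h\in\mathcal D_k$ and $h'\in\mathbf Z^d$ with $|h'-h|\le a|h|+\sqrt d$, define

$$\psi_k(h,h')=\frac1{|\mathcal D_k|}\exp\Big(-\frac{|h'-h+Ah|}{\gamma\ell_k}\Big),$$

and put $\psi_k=0$ elsewhere. Since $\gamma\ell_k\ge1$, we have $\sum\psi_k^2\le C_1\gamma^d$ for a constant $C_1\geq1$.

Points with the same image under $\phi$ are within distance $\sqrt d/(1-a)$ of each other. Let $M_0$ be a constant bounding their number, and set

$$\bar Y=\frac{Y}{\sqrt{1+M_0\mu^2}},\qquad\bar\mu=\frac{\mu}{\sqrt{1+M_0\mu^2}} .$$

The covariance $\Sigma$ of $\bar Y$ has operator norm at most $1$.

The cascade starts from $I_0(x,u)=\bar Y(x)f_1(u)$ on $\Omega\times\{-N,\dots,2N\}^d$, extended by zero. It computes

$$I_{k+1}(x,u)=I_k(x,u)\sum_{h,h'}\psi_k(h,h')\,I_k(x+h,u+h'),\qquad0\le k<p .$$

With $V=(C_1\gamma^d)^{m-1}$, the classifier chooses class 1 if and only if

$$\max_{i,A,x,u}|I_p(x,u)|\ge N^{2d}\sqrt V. \tag{9}$$

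Each layer is one fast Fourier convolution and one product on $O(N^{2d})$ samples. There are $O(n^{d^2+1})$ cascades, which gives the stated complexity.

### 4.2 Error Probabilities

Expand $I_p(x,u)$ into monomials $\prod_{v=1}^m\bar Y(x_v)f_1(u_v)$. Each corresponds to a choice of $(h,h')$ on the $m-1$ edges of a fixed tree.

On the support of $\psi_k$, both $h$ and $h'$ have norm at most $3\ell_k$ and first coordinate at least $\varepsilon\ell_k$. Also $3\sum_{l<k}\ell_l\le\varepsilon\ell_k/2$. The first coordinates of the $x_v$, and those of the $u_v$, therefore increase with gaps at least $\varepsilon n^2/2$. In particular, each monomial occurs only once. The coefficients are nonnegative, and their squares sum to at most $V$.

*Class 2.* The products $\prod_vf_1(u_v)$ are orthonormal and independent of $Y$. Because of the gaps, the only Wick pairing that contributes to $\mathbb E\prod_v\bar Y(x_v)\bar Y(x'_v)$ is the order-preserving one. This expectation is thus $\prod_v\Sigma(x_v,x'_v)$. Since $\Sigma^{\otimes m}$ has norm at most $1$, we get $\mathbb E\,I_p(x,u)^2\le V$. By Chebyshev's inequality and a union bound, (9) has probability at most $Cn^{d^2+1}N^{-2d}\le1/(2N)$.

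*Class 1.* Fix $\tau$ and a cube of side $2^{\lfloor n/2\rfloor}$ in $[1,N]^d$, which we call a *block*. We first find a scale where $\tau$ is nearly affine, by the orthogonality principle behind Dorronsoro's theorem [20].

Let $A_l$ be the function obtained by averaging $\nabla\tau$ over the dyadic subcubes of side $2^l$. The differences $A_{lJ}-A_{(l+1)J}$ are orthogonal, and their mean squares sum to at most $1$. There are at least $n/(3J)$ of them. So there are an admissible $i$, a subcube $\Delta$ of side $2^{i+J}$ and a grid matrix $A$ such that the mean of $|A_i-A|$ over $\Delta$ is at most $C\gamma$.

Let $\vartheta$ be a smooth nonnegative mollifier of width $n2^i$. Away from the boundary of $\Delta$,

$$|\tau-\tau\star\vartheta|\le Cn2^i,\qquad|(\nabla\tau-A_i)\star\vartheta|\le C/n .$$

The second bound holds because $\nabla\tau-A_i$ has zero mean on each dyadic cube of side $2^i$.

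Let $x$ be uniform among the lattice points of the concentric cube of half the side of $\Delta$. Fix a lattice offset $o$ with $|o|\le\ell_p\le2^{i+J}/n$, and $h\in\mathcal D_k$ with $k<p$. Integrating the gradient of $\tau\star\vartheta$ along $h$ and averaging over $x$ gives

$$\mathbb E_x\big|\phi(x+o+h)-\phi(x+o)-h+Ah\big|\le C\gamma|h|+Cn2^i\le C_2\gamma\ell_k. \tag{10}$$

Under $\mathbb P_{1,\tau}$ all covariances are nonnegative, so every monomial has nonnegative expectation. Those with $u_v=\phi(x_v)$ for all $v$ have expectation $\bar\mu^m$. Their increments satisfy the support condition $|h'-h|\le a|h|+\sqrt d$.

The total coefficient of these monomials in $I_p(x,\phi(x))$ is an average, over independent uniform edge vectors $h$, of a product of $m-1$ exponentials. Jensen's inequality and (10) show that for some deterministic $x$,

$$\mathbb E\,I_p(x,\phi(x))\ge\bar\mu^me^{-C_2m}.$$

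The square of this bound, divided by $V$, is at least $\gamma^d(c\,\bar\mu^2\gamma^{-d})^m$. We have $\bar\mu^2\ge\frac12\min(\mu^2,1/M_0)$ and $m>\frac1{200}\log N$. Under the hypothesis of (ii), with a large enough constant, the expectation is therefore at least twice the threshold in (9).

The variable $I=I_p(x,\phi(x))$ is a Gaussian polynomial of degree $2m$, so hypercontractivity [21] gives $\|I\|_4\le3^m\|I\|_2$. By the Paley–Zygmund inequality,

$$\mathbb P\big(|I|\ge\tfrac12\|I\|_2\big)\ge\tfrac9{16}\,3^{-4m}\ge N^{-1/20}.$$

Since $\|I\|_2\geq\mathbb E I$, the block triggers (9) with probability at least $N^{-1/20}$.

Finally, take $\lceil N^{1/4}\rceil$ blocks at mutual distances at least $N^{2/3}$. The variable selected in a block depends only on $W$ in that block, and on $f_1$ within distance $C\sqrt N$ of its image under $\phi$. These images are at least $(1-a)N^{2/3}-\sqrt d$ apart, so the selected variables are independent. The probability that (9) fails is at most $\exp(-N^{1/5})\le1/(2N)$, uniformly in $\tau$. This completes the proof of Theorem 1. ∎
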